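# Online Learning with an Endowment Effect on Similar Data: Memory, Regret and Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Oiwa and Nakagawa modeled the endowment effect by multiplying the loss of a datum by $1+\gamma$ once the learner has classified it correctly. They proposed to learn without storing the prediction history, and left open the case in which similar data also trigger the effect. We formalize this case and determine the memory it requires. Consider $T$ rounds in which each datum is similar to at most $k$ earlier and $D$ later data, with $k$ and $\gamma$ fixed. We show 1) that for $\log^4T\le M\le T/\log T$, the minimax regret with $M$ bits is $\min\{T,\sqrt{TD}\,(T/M)^{k/2}\}$ up to logarithmic factors, 2) that for $D\to\infty$, the limiting regret per round is a staircase in the exponent of $M$, and 3) that away from the jumps, the height of step $j$ is exactly $\gamma$ times the error of the best degree-$j$ approximation of the $k$-bit OR function. The lower bounds use the hinge loss and Euclidean similarity in logarithmic dimension. The matching algorithm works for every similarity relation and every convex Lipschitz loss.

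## 1 Introduction

Online gradient methods scale well because they discard each datum after one update. Their users, however, remember. Oiwa and Nakagawa (2014) found that people rate a classifier lower when it fails on data that it once classified correctly, and they attributed this to the endowment effect (Thaler 1980). They added a *divestiture loss* to the regret, proposed the algorithm E-OGD, which stores no data, and stated a conditional $O(\sqrt T)$ regret bound for it.

Their paper ends with two open problems. The first is to match the step width to the true weight of a datum without keeping the history. The second is to extend the framework from identical data to similar data. Similarity is the typical situation in their motivating applications:

- **Image recognition:** A user expects a new photograph to be recognized if an earlier shot of the same scene was.
- **Email filtering:** Spam returns with small edits, and a user expects a variant of a blocked message to be blocked.

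We treat the two problems together and find that learning without memorization does not extend to similar data. Suppose that each datum resembles at most $k\ge2$ earlier data and only one later datum. Even then, sublinear regret requires more than $T^{1-1/k}$ bits, and regret $\tilde O(\sqrt T)$ requires nearly $T$ bits.

We also determine the leading constant of the regret when memory is insufficient, provided that the permitted number of later similar data grows with $T$. The regret per round is constant over whole ranges of memory exponents and drops at explicit thresholds. At each threshold, the learner becomes able to evaluate polynomials of one higher degree in its own record of correct answers. Our lower bound shows that no other use of memory does better.

### 1.1 Notations

Bold letters denote Euclidean vectors, $\|\cdot\|$ is the Euclidean norm, and $[N]=\{1,\dots,N\}$. Logarithms have base 2, and $\mathrm{sgn}(0)=1$. For a sign vector $Y$, we write $|Y|$ for its number of $+1$ entries and $\chi_S(Y)=\prod_{i\in S}Y(i)$. The entrywise product is $\odot$. Positive constants $c,C$ may depend on the fixed parameters $k,f,\gamma$ defined below and, in lower bounds, on the radius $\rho$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log T$.

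## 2 Sequential Learning with Bounded Memory

Let $\mathcal W\subset\mathbb R^n$ be a closed convex set of vectors of norm at most $R$. Data $z=(\mathbf x,y)$ come from a domain $\mathcal Z\subseteq\mathbb R^n\times\{-1,1\}$. Each loss $\ell(\cdot;z)$ is convex and has a subgradient of norm at most $G$ at every point of $\mathcal W$. Round $t\in[T]$ proceeds as follows.

1. The learner chooses $\mathbf w_t\in\mathcal W$.
2. It receives $\mathbf x_t$ and predicts $\hat y_t=\mathrm{sgn}\langle\mathbf w_t,\mathbf x_t\rangle$.
3. It receives $y_t$ and updates its memory.

An *$M$-bit learner* has a state in $\{0,1\}^M$ and a private random string $\omega$, which is not counted as memory. The vector $\mathbf w_t$ is an arbitrary function of $t$, $\omega$ and the state. The next state is an arbitrary function of these and $z_t$. The learner knows all parameters of the problem, including $T$.

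An *adaptive* adversary may choose $z_t$ after seeing $\mathbf w_1,\dots,\mathbf w_t$, but it sees neither the state nor $\omega$. An *oblivious* adversary fixes the sequence in advance.

## 3 Sequential Learning with Similar Data

### 3.1 Divestiture Loss

Let $\sim$ be a symmetric relation on $\mathcal Z$, called similarity. A sequence is *$(k,D)$-sparse* if the datum of every round is similar to those of at most $k$ earlier rounds and at most $D$ later rounds. Here $1\le D\le T$, and $D=T$ puts no restriction on later rounds.

Fix $\gamma>0$ and a nonconstant function $f:\{0,\dots,k\}\to[0,1]$ with $f(0)=0$. Define

$$A_t=\{s<t: z_s\sim z_t,\ \hat y_s=y_s\},\qquad r_t=1+\gamma f(|A_t|),$$

$$\mathrm{Regret}(T)=\sum_{t=1}^T r_t\,\ell(\mathbf w_t;z_t)-\min_{\mathbf u\in\mathcal W}\sum_{t=1}^T r_t\,\ell(\mathbf u;z_t).\tag{1}$$

The weight $r_t$ is never shown to the learner. The main example is $f(h)=\min(1,h)$, which we call OR. With this $f$, and with equality as the relation, (1) is the regret in formulas (10) and (12) of the extended version of Oiwa and Nakagawa (2014).

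Their $O(\sqrt T)$ bound assumes that no correct prediction is ever reversed. Its proof also gives weight $1+\gamma$ to every correctly classified round, whereas their formula (10) gives weight 1 to a first appearance. We follow the formula and do not use that bound.

### 3.2 Minimax Regret

Let

$$\varepsilon_j=\min_{\deg\phi\le j}\ \max_{h\in\{0,\dots,k\}}|f(h)-\phi(h)|,$$

where $\phi$ ranges over real polynomials, and let $d$ be the least $j$ with $\varepsilon_j=0$. Then $1\le d\le k$. For OR we have $d=k$, because $1-f$ has $k$ zeros and is not identically zero.

A problem $(\mathcal W,\mathcal Z,\ell,\sim)$ is *standard* if $R=G=1$, $n\le\log^2T$ and $\log|\mathcal Z|\le\log^2T$. The last two conditions make a single model or datum cheap to store, so that we measure only the cost of history. Define

$$\mathcal R(T,M,D)=\sup_{\text{standard problems}}\ \ \inf_{M\text{-bit learners}}\ \ \sup_{\text{adversaries}}E[\mathrm{Regret}(T)],$$

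where the adversaries are adaptive and always produce $(k,D)$-sparse sequences.

**Theorem 1.** *Fix $k$, $f$ and $\gamma$.*

*(a) For large $T$, uniformly over $\log^4T\le M\le T/\log T$ and $1\le D\le T$,*

$$\mathcal R(T,M,D)=\tilde\Theta\Big(\min\big\{T,\ \sqrt{TD}\,(T/M)^{d/2}\big\}\Big).$$

*(b) Let $M=T^{\alpha+o(1)}$ and $D=T^{\beta+o(1)}$, where $0<\alpha<1$, $0\le\beta\le1$ and $D\to\infty$. If $(1-\beta)/(1-\alpha)$ is not a positive integer, then*

$$\lim_{T\to\infty}\frac{\mathcal R(T,M,D)}{T}=\gamma\,\varepsilon_j,\qquad j=\Big\lfloor\frac{1-\beta}{1-\alpha}\Big\rfloor.$$

Table 1 gives an example. The theorem also identifies the costly part of the original definition, namely the cap in $\min(1,h)$. If each earlier success added the same amount to the weight, then $d$ would equal 1.

**Table 1:** The limit in Theorem 1(b) for OR with $k=3$.

| Regret per round | $\gamma/2$ | $\gamma/3$ | $\gamma/8$ | $0$ |
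|---|---|---|---|---|
| Range of $\alpha$ for $\beta=0$ | none | $(0,1/2)$ | $(1/2,2/3)$ | $(2/3,1)$ |
| Range of $\alpha$ for $\beta=1/4$ | $(0,1/4)$ | $(1/4,5/8)$ | $(5/8,3/4)$ | $(3/4,1)$ |
| Range of $\alpha$ for $\beta=1$ | $(0,1)$ | none | none | none |

The next two sections give the upper and lower bounds. The proofs are in the Appendix.

## 4 Polynomial OGD

Polynomial Online Gradient Descent (P-OGD) replaces $f$ by a polynomial, estimates that polynomial from a sample of the history, and uses weight decay to hedge against the approximation error.

Choose a degree $0\le j\le d$ and a buffer capacity $1\le m\le T$. Write a best approximation of degree at most $j$ as $\phi(h)=\sum_{i=0}^j\phi_i\binom hi$. Set

$$\pi=\frac1{2^{j+1}D},\qquad p_a=\frac{m}{2^{a+2}\,T}\quad(0\le a<D).$$

The algorithm uses independent coins $\zeta_t\sim\mathrm{Bernoulli}(\pi)$ and $\xi_{s,a}\sim\mathrm{Bernoulli}(p_a)$. Round $t$ is *audited* if $\zeta_t=1$. The counter $a_s(t)$ is the number of audited rounds $t'<t$ with $s\in A_{t'}$. By sparsity, $a_s(t)<D$ whenever $s\in A_t$. The estimated weight is

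$$\hat r_t=1+\gamma\phi_0+\frac{\gamma\zeta_t}{\pi}\sum_{\substack{S\subseteq A_t\\1\le|S|\le j}}\phi_{|S|}\prod_{s\in S}\frac{\xi_{s,a_s(t)}}{p_{a_s(t)}}.\tag{2}$$

A round $s$ whose coins $\xi_{s,a}$ are all zero never contributes to (2), so it need not be stored. Each audit uses new coins. This is necessary for our analysis because earlier estimates influence later predictions, and hence the weights being estimated.

Let $V_0=T$, and $V_j=TD(T/m)^j$ for $j\ge1$. Set $\eta=R/(G\sqrt{V_j})$ and $\lambda=\gamma\varepsilon_jG/R$. Fix an $(R/T)$-net consisting of at most $(3T)^n$ points of $\mathcal W$, and let $\Pi_{\mathcal W}$ denote Euclidean projection.

> **Algorithm 1** P-OGD
>
> Start with any net point $\mathbf w_1$ and an empty buffer. For $t=1,\dots,T$:
>
> 1. Predict with $\mathbf w_t$, observe $z_t$, and take a subgradient $\mathbf g_t$ of $\ell(\cdot;z_t)$ at $\mathbf w_t$ with $\|\mathbf g_t\|\le G$.
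> 2. Evaluate (2) using the buffered rounds. If $\zeta_t=1$, increment the counters of the buffered data similar to $z_t$.
> 3. Let $\mathbf w_{t+1}$ be the net point nearest to $\Pi_{\mathcal W}\big(\mathbf w_t-\eta(\hat r_t\mathbf g_t+\lambda\mathbf w_t)\big)$.
> 4. If $j\ge1$, $\hat y_t=y_t$, some $\xi_{t,a}$ equals 1, and the buffer has fewer than $m$ entries, store $(z_t,t)$ with counter 0.

For finite $\mathcal Z$, the state occupies $n\log(3T)+O(m\log(|\mathcal Z|T))$ bits.

### 4.1 Theoretical Analysis of P-OGD

**Theorem 2.** *For every similarity relation and every adaptive adversary that produces $(k,D)$-sparse sequences, P-OGD satisfies*

$$E[\mathrm{Regret}(T)]\le RG\big(\gamma\varepsilon_jT+C\sqrt{V_j}\big).$$

Bounding the approximation error directly would give $2RG\gamma\varepsilon_jT$. Weight decay removes the factor 2, which makes the leading constant optimal.

### 4.2 Transitive Similarity

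Sparse sequences are easy when $\sim$ is an equivalence relation, such as equality. Following Alon, Matias, and Szegedy (1999), let a stored round $s$ also keep the number $i_s$ of correctly classified rounds in $[s,t)$ that belong to its class. As $s$ ranges over $A_t$, the number $i_s$ takes each value $1,\dots,|A_t|$ once. Therefore

$$f(|A_t|)=\sum_{s\in A_t}\big(f(i_s)-f(i_s-1)\big).$$

Use these increments as the coefficients of the singletons in (2), with $j=1$ and $\phi_0=\lambda=0$. The estimate is then unbiased for $r_t$, and the proof of Theorem 2 gives expected regret $O(RG\,T\sqrt{D/m})$. For fixed $k$ and $D$, any $m\to\infty$ yields sublinear regret. The polynomial memory requirement for fixed $D$ is thus caused by the failure of transitivity.

## 5 Lower Bounds

Throughout this section, $\ell(\mathbf w;z)=\max(0,1-y\langle\mathbf w,\mathbf x\rangle)$. The hard instances have inputs of norm at most 1, dimension $O(k^3\log T)$, and a domain with $\log|\mathcal Z|=O(k\log T)$. The domain does not depend on the learner.

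**Theorem 3.** *Fix $k,f,\gamma$ and $\rho\in(0,1)$. Let $\mathcal W$ be the unit ball, and let $z\sim z'$ mean $\|\mathbf x-\mathbf x'\|\le\rho$. For every $M$-bit learner with $M\ge\log T$, adaptive adversaries producing $(k,D)$-sparse sequences force the following bounds.*

*(a) If $M\le T/\log T$ and $T$ is large, then*

$$E[\mathrm{Regret}(T)]\ge c\min\big\{T,\ \sqrt{TD}\,(T/M)^{d/2}\big\}.$$

*(b) If $0\le j<d$, $D\to\infty$ and $(T/D)(M/T)^{j+1}\to0$, then*

$$E[\mathrm{Regret}(T)]\ge\big(\gamma\varepsilon_j\sqrt{1-\rho^2}-o(1)\big)T.$$

The adversary first presents mutually dissimilar inputs with random labels. Whatever the learner does, its record of right and wrong answers is then a uniformly random string. Each later input is placed near $k$ of these inputs. The number of correctly classified neighbors follows one distribution for positive labels and another for negative labels. The two distributions share their first $j$ moments, but their mean weights differ by almost $2\gamma\varepsilon_j$. One label is therefore heavier, and a learner with little memory cannot tell which.

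For OR with $D=T$, part (b) applies with $j=0$ to every learner with $o(T)$ bits. In the worst case over $\rho$, such a learner has regret at least $(\gamma/2-o(1))T$. P-OGD with $j=0$ attains this value. It stores no data, uses the constant weight $1+\gamma/2$, and ignores whether its predictions were correct.

In Theorem 3, similarity ignores labels and the adversary observes some predictions. Neither feature is needed for the memory requirement.

**Theorem 4.** *Fix $k,f,\gamma$ and $0<\rho\le1/(16(1+\gamma))$. Let $\mathcal W$ be the ball of radius 4, and let $z\sim z'$ mean that $y=y'$ and $\|\mathbf x-\mathbf x'\|\le\rho$. If $T$ is large and $\log T\le M\le T/\log T$, then for every $M$-bit learner there is a fixed $(k,1)$-sparse sequence on which*

$$E[\mathrm{Regret}(T)]\ge c\min\big\{T,\ \sqrt T\,(T/M)^{d/2}\big\}.$$

No datum is repeated in either construction. Both bounds therefore hold under the assumption that a correct prediction on a datum is never reversed.

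## 6 Related Work

The divestiture loss and the question about similar data are due to Oiwa and Nakagawa (2014). We know of no earlier regret bound for the similarity model. Trade-offs between memory and regret are known for prediction with expert advice (Srinivas et al. 2022; Peng and Rubinstein 2023). There the difficulty is tracking many experts. Here the model fits in polylogarithmic space, and the difficulty is knowing the objective. Streams with near-duplicates have been studied for sampling and counting under cluster separation assumptions (Chen and Zhang 2018; Tsikouras, Caramanis, and Tzamos 2026).

The closest technical work concerns Boolean hidden matching. The Fourier argument in Lemma 3 follows Gavinsky et al. (2008), and the exponent $1-1/q$ for parities of $q$ bits is due to Verbin and Yu (2011). Kapralov et al. (2021) treat the problem of distinguishing exact parities from slightly noisy ones. Doriguello and Montanaro (2020) conjectured that sign degree governs the problem for general Boolean functions. Bun et al. (2026) prove lower bounds in terms of sign degree through its linear programming dual.

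We claim no novelty for that exponent or for the use of duality. We prove Lemma 3 in full because we need explicit dependence on a vanishing signal and on the number of tuples. Its second step separates a component common to two distributions, an idea used by Chou et al. (2024).

Pairing polynomial estimators with moment-matching lower bounds is standard in functional estimation; see Wu and Yang (2019). The gradient descent inequality is that of Zinkevich (2003). Our contribution is the regret characterization. It requires an estimator that remains valid when the history depends on its earlier outputs, a construction that the learner cannot evade by changing its predictions, and matching leading constants.

## 7 Conclusion and Open Problems

When similar data trigger the endowment effect, the prediction history must be stored in substantial part. On sparse sequences with fixed $k$, the degree of the endowment function determines the trade-off between memory and regret. For $D\to\infty$, its approximation errors determine the limiting regret per round between the thresholds.

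Several questions remain. The first is the exact height of the steps for bounded $D$, or in the oblivious setting of Theorem 4. The second is the effect of fixed dimension, since our constructions use logarithmically many coordinates. The third is the stochastic setting, since our hard sequences are not i.i.d.

## A Proofs of Theorems and Lemmas

We first prove Theorem 2.

*Proof of Theorem 2.* We begin with an unlimited buffer. Let $\mathcal F_t$ be generated by the adversary's randomness, by $\zeta_1,\dots,\zeta_{t-1}$, and by the coins $\xi_{s,a_s(t')}$ for audited $t'<t$ and $s\in A_{t'}$. By induction, $\mathbf w_t$, $z_t$, $A_t$ and the counters $a_s(t)$ are $\mathcal F_t$-measurable. A counter advances whenever its current coin is exposed. Given $\mathcal F_t$, the coins in (2) are thus independent and have their original laws. Hence

$$\bar r_t:=E[\hat r_t\mid\mathcal F_t]=1+\gamma\phi(|A_t|),\qquad|\bar r_t-r_t|\le\gamma\varepsilon_j.$$

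*Second moment.* We claim that

$$E\sum_t\hat r_t^2\le CV_j.\tag{3}$$

This is immediate for $j=0$. For $j\ge1$, the sum in (2) has at most $2^k$ terms, and $\prod_{s\in S}2^{a_s(t)}\le\sum_{s\in A_t}2^{ja_s(t)}$ for each of them. The Cauchy–Schwarz inequality gives

$$E[\hat r_t^2\mid\mathcal F_t]\le C+CD(T/m)^j\sum_{s\in A_t}2^{ja_s(t)}.$$

Let $Z_s=E\sum_{t:s\in A_t}2^{ja_s(t)}$, which is finite, and let $a_s^*$ be the final value of the counter. Summing the conditional increments of $2^{ja_s(t)}$ gives $E[2^{ja_s^*}-1]=\pi(2^j-1)Z_s$. At most $D$ rounds have $s\in A_t$, so

$$Z_s-E\,|\{t:s\in A_t\}|\le D\,E[2^{ja_s^*}-1]\le Z_s/2.$$

Thus $\sum_sZ_s\le2E\sum_t|A_t|\le2kT$, which proves (3).

*Regret.* By convexity and $r_t\ge0$, the regret is at most $\max_{\mathbf u}\sum_t\langle r_t\mathbf g_t,\mathbf w_t-\mathbf u\rangle$. Write

$$r_t\mathbf g_t=\big[\hat r_t\mathbf g_t+\lambda\mathbf w_t\big]+\big[(\bar r_t-\hat r_t)\mathbf g_t\big]+\big[(r_t-\bar r_t)\mathbf g_t-\lambda\mathbf w_t\big].$$

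Call the first bracket $\tilde{\mathbf g}_t$. Projection does not increase the distance to $\mathbf u$, and rounding increases its square by at most $4R^2/T$. Therefore

$$\|\mathbf w_{t+1}-\mathbf u\|^2\le\|\mathbf w_t-\mathbf u\|^2-2\eta\langle\tilde{\mathbf g}_t,\mathbf w_t-\mathbf u\rangle+\eta^2\|\tilde{\mathbf g}_t\|^2+4R^2/T.$$

After summation, the first bracket contributes at most $4R^2/\eta+\frac\eta2\sum_t\|\tilde{\mathbf g}_t\|^2$ for every $\mathbf u$. By (3), this has expectation at most $CRG\sqrt{V_j}$.

The second bracket is a martingale difference. Its inner product with $\mathbf w_t$ has mean zero. The part involving $\mathbf u$ contributes at most $R\,E\|\sum_t(\bar r_t-\hat r_t)\mathbf g_t\|\le CRG\sqrt{V_j}$, by orthogonality and (3).

For the third bracket, use $\|\mathbf w-\mathbf u\|\le R/2+\|\mathbf w-\mathbf u\|^2/(2R)$. Each round contributes at most

$$\gamma\varepsilon_jG\Big(\|\mathbf w_t-\mathbf u\|-\frac{\langle\mathbf w_t,\mathbf w_t-\mathbf u\rangle}R\Big)\le\gamma\varepsilon_jG\Big(\frac R2+\frac{\|\mathbf u\|^2-\|\mathbf w_t\|^2}{2R}\Big)\le\gamma\varepsilon_jRG.$$

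*Capacity.* Let $j\ge1$. The number of $s\in[T]$ with a nonzero coin $\xi_{s,a}$ is binomial with mean at most $m/2$. By the Chernoff bound, it exceeds $m$ with probability at most $e^{-m/6}$. Otherwise the runs with limited and unlimited buffers coincide. Since $|\mathrm{Regret}(T)|\le2(1+\gamma)RGT$, the limit adds at most $CRGTe^{-m/6}\le CRG\sqrt{V_j}$ to the expected regret. □

Next, we prepare four lemmas for the lower bounds. The first provides the geometry.

**Lemma 1.** *Let $\rho>0$ and $T\ge2$. In dimension $O(k^3\log T)$ there are* sites *$\mathbf a_s$ for $s\in[2T]$ and* probes *$\mathbf a_{t,P}$ for $t\in[T]$ and $k$-subsets $P\subseteq[2T]$, all of norm at most $\rho$, such that:*

- *$\|\mathbf a_{t,P}-\mathbf a_s\|\le\rho$ if and only if $s\in P$;*
- *distinct sites are more than $\rho$ apart, and so are probes with different $t$.*

*Proof.* Start from orthonormal vectors $\mathbf b_s,\mathbf b'_t$ and take the unit vectors

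$$\mathbf a_s=\mathbf b_s,\qquad\mathbf a_{t,P}=\frac1{2k}\sum_{s\in P}\mathbf b_s+\sqrt{1-\frac1{4k}}\;\mathbf b'_t.$$

Pairs required to be near have squared distance $2-1/k$. Pairs required to be far have squared distance at least $2-1/(2k)$.

By Johnson and Lindenstrauss (1984), any $Q$ Euclidean points can be mapped into dimension $O(\epsilon^{-2}\log Q)$ with squared distances preserved within factors $1\pm\epsilon$. Apply this with $\epsilon=1/(16k)$ to our points and the origin, and translate the image of the origin to zero. Near pairs now have squared distance at most $2-7/(8k)$, far pairs have at least $2-5/(8k)$, and squared norms are at most $17/16$. Scaling by $\rho/\sqrt{2-3/(4k)}$ finishes the proof. □

**Lemma 2.** *For $0\le j<d$, there are distributions $\nu_+,\nu_-$ on $\{-1,1\}^k$ such that $E_{\nu_+}\chi_S=E_{\nu_-}\chi_S$ for all $|S|\le j$, and*

$$E_{\nu_+}f(|Y|)-E_{\nu_-}f(|Y|)=2\varepsilon_j.$$

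*Proof.* By the duality of $\ell_\infty$ and $\ell_1$, some signed measure on $\{0,\dots,k\}$ has $\ell_1$ norm 1, annihilates all polynomials of degree at most $j$, and integrates $f$ to $\varepsilon_j$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Double each part, draw $h$ from it, and draw $Y$ uniformly subject to $|Y|=h$. The claim follows because $E[\chi_S(Y)\mid |Y|=h]$ is a polynomial in $h$ of degree at most $|S|$. □

The other two lemmas concern the following experiment.

**Hidden pattern experiment.** Fix $0\le j<d$ and put $q=j+1$. Fix $\delta\in(0,1)$, $0\le\Delta\le1-\delta$, and positive integers $N,K$ with $2kK\le N$ and $\log N\le M$. Let

$$\mu_\pm=(1-\Delta)\,\mathrm{Unif}(\{-1,1\}^k)+\Delta\,\nu_\pm.$$

Draw the following independently:

- a uniform sign $\theta$ and a uniform string $X\in\{-1,1\}^N$;
- a uniform sequence $I=(I_1,\dots,I_K)$ of ordered $k$-tuples from $[N]$, with all $kK$ entries distinct;
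- i.i.d. signs $\tilde y_1,\dots,\tilde y_K$, which need not be uniform.

Given these, draw independent *patterns* $Y_l\sim\mu_{\theta\tilde y_l}$ and set $B_l=X_{I_l}\odot Y_l$. We call each $l\in[K]$ a *block*. Let $\sigma\in\{0,1\}^M$ be any function of $X$.

**Lemma 3.** *Given any value of $\tilde y$, the laws of $(\sigma,I,B)$ under $\theta=1$ and $\theta=-1$ have total variation distance at most*

$$\tau:=C_0\Big(\Delta\sqrt K\,(M/N)^{q/2}+N^{-1/2}\Big),$$

*where $C_0$ depends only on $k$ and $\delta$.*

*Proof. Step 1: a small perturbation of uniform patterns.* Consider the same construction with $N'$ coordinates and $K'$ tuples, where $N/2\le N'\le N$ and $K'\le K$. In particular, $kK'\le N'$. We compare uniform patterns with patterns of density $1+\psi_l$ relative to the uniform law. Assume that $|\psi_l|\le b\le2^{-k}/3$, and that the Fourier coefficients $\hat\psi_l(S)$ vanish for $|S|<q$. The law of $(\sigma,I)$ is the same in both cases. With uniform patterns, $B$ is uniform given $(\sigma,I)$.

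Put $M'=M+k\log N$. The values of $\sigma$ with fewer than $2^{N'-M'}$ preimages have total probability at most $1/N$. Fix any other value, and let $\hat\sigma(U)=E[\chi_U(X)\mid\sigma]$.

The inequality of Kahn, Kalai, and Linial (1988) states that the indicator $F$ of a subset of the cube of density $p$ satisfies $\sum_Ux^{|U|}\hat F(U)^2\le p^{2/(1+x)}$ for $0\le x\le1$. Dividing by $p^2$ gives $\sum_Ux^{|U|}\hat\sigma(U)^2\le4^{xM'}$. For $v\ge1$, take $x=\min(1,v/M')$ and use $\binom{N'}v\ge(N'/v)^v$. A uniformly random $v$-subset $U$ then satisfies

$$E_U\,\hat\sigma(U)^2\le\min\Big\{1,\ \big(4\max(M',v)/N'\big)^v\Big\}.\tag{4}$$

With perturbed patterns, the density of $B$ given $(\sigma,I)$ is the average of $\prod_l(1+\psi_l(B_l\odot X_{I_l}))$ over the preimage of $\sigma$. Its Fourier coefficient at $(S_1,\dots,S_{K'})$ is

$$\hat\sigma\Big(\bigcup_lI_l(S_l)\Big)\prod_{l:S_l\ne\emptyset}\hat\psi_l(S_l).$$

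Suppose that exactly $i$ of the sets $S_l$ are nonempty and the product is nonzero. Over the choice of $I$, the union is a uniform subset of a fixed size between $qi$ and $ki$. Apply Parseval's identity, (4), and $\sum_S\hat\psi_l(S)^2\le b^2$. The $\chi^2$ divergence of $B$ from the uniform law, averaged over $I$, is at most

$$\sum_{i=1}^{K'}\binom{K'}ib^{2i}\Big(\frac{4\max(M',ki)}{N'}\Big)^{qi}\le\sum_{i=1}^{K'}\Big[\frac{eK'b^2}i\Big(\frac{4\max(M',ki)}{N'}\Big)^q\Big]^i.$$

If $ki\le M'$, the bracket is at most $x_0:=eK'b^2(4M'/N')^q$. If $ki>M'$, it is at most $eb^24^k\le1/2$, because $ki\le kK'\le N'$. These latter terms have $i>\log N$, so they sum to at most $2/N$.

When $x_0\le1/2$, the average divergence is therefore at most $2x_0+2/N$. Total variation is at most half the square root of $\chi^2$. Including the discarded values of $\sigma$, the distance between the two laws of $(\sigma,I,B)$ is at most

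$$\sqrt{2x_0}+2/\sqrt N.\tag{5}$$

When $x_0>1/2$, this bound is trivial.

*Step 2: interpolation.* The densities $g_\pm$ of $\mu_\pm$ satisfy $g_\pm\ge\delta$ and $|g_+-g_-|\le2^k\Delta$. Put

$$H=\lceil3\cdot4^k/\delta\rceil,\qquad\psi=\frac{g_+-g_-}{H\delta}.$$

By Lemma 2, both $\psi$ and $-\psi$ satisfy the assumptions of Step 1 with $b=2^{-k}\Delta/3$.

For $h=0,\dots,H$, let hybrid $h$ draw $Y_l$ with density $g_{l,h}=(1-h/H)g_{-\tilde y_l}+(h/H)g_{\tilde y_l}\ge\delta$. Hybrids $0$ and $H$ are the two laws in the lemma. We have

$$g_{l,h}=(g_{l,h}-\delta)+\delta\cdot1,\qquad g_{l,h+1}=(g_{l,h}-\delta)+\delta(1+\tilde y_l\psi).$$

Two consecutive hybrids can thus be generated as follows. Each block is independently *active* with probability $\delta$. An inactive block has density $(g_{l,h}-\delta)/(1-\delta)$ in both hybrids. An active block has density $1$ in the first and $1+\tilde y_l\psi$ in the second.

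Condition on the set of active blocks and on $(I_l,X_{I_l},Y_l)$ for every inactive block. This information has the same law in both hybrids. The remaining $N'\ge N/2$ coordinates of $X$ are uniform, $\sigma$ is a function of them, and the active tuples are uniform among them. Hence (5) applies. Summing over the $H$ steps and using $M'\le(k+1)M$ proves the lemma. □

We now present the blocks in $D$ passes, each in an independent uniformly random order. Let $l(t)$ be the block presented at step $t$. The next lemma shows that the learner gains little from knowing the weights of individual blocks.

**Lemma 4.** *Let $v_l$ be a fixed function of $(\tilde y_l,Y_l)$ with $|v_l|\le1+\gamma$ and $E[v_l\mid\theta]=\theta\Gamma$, where $\Gamma\ge0$. Let $\mathbf x_{t,l}$ be a fixed function of $(t,I_l,B_l)$ of norm at most $\kappa$. Let $\mathbf w_t$ have norm at most $R$ and be a function of $\sigma$ and of the triples $(I_l,B_l,\tilde y_l)$ presented before step $t$, in their order. Then*

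$$E\sum_tv_{l(t)}\langle\mathbf w_t,\mathbf x_{t,l(t)}\rangle\le R\kappa\Big(\Gamma\tau KD+2(1+\gamma)D\sqrt K\Big).$$

*Proof.* Let $L_t$ be the set of blocks not yet presented in the current pass before step $t$. Given the whole experiment and the order so far, $l(t)$ is uniform on $L_t$. The $t$-th term therefore has expectation $E\langle\mathbf w_t,\mathbf m_t\rangle$, where

$$\mathbf m_t=\frac1{|L_t|}\sum_{l\in L_t}v_l\,\mathbf x_{t,l}.$$

Now condition only on $(\theta,I,L_t)$. The tuples are disjoint and $X$ is uniform. Hence the triples $(\tilde y_l,Y_l,B_l)$ are independent across blocks, and each $B_l$ is uniform and independent of $(\tilde y_l,Y_l)$. The conditional mean of $\mathbf m_t$ is thus $\theta\Gamma\bar{\mathbf x}_t$, where $\bar{\mathbf x}_t$ is a function of $(I,L_t)$ of norm at most $\kappa$. The mean squared deviation from it is at most $(1+\gamma)^2\kappa^2/|L_t|$. It follows that

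$$E\langle\mathbf w_t,\mathbf m_t\rangle\le\Gamma\,E\big[\theta\langle\mathbf w_t,\bar{\mathbf x}_t\rangle\big]+\frac{R\kappa(1+\gamma)}{\sqrt{|L_t|}}.$$

The signs $\tilde y$ and the orders are independent of $\theta$. Given them, $\langle\mathbf w_t,\bar{\mathbf x}_t\rangle$ is a function of $(\sigma,I,B)$ with absolute value at most $R\kappa$. By Lemma 3, the expectation on the right is at most $R\kappa\tau$. Finally, $\sum_t|L_t|^{-1/2}\le2D\sqrt K$. □

With these lemmas, we prove Theorem 3.

*Proof of Theorem 3.* The inputs are $(\sqrt{1-\rho^2},\mathbf a)$, where $\mathbf a$ is a site or probe from Lemma 1. They have norm at most 1, so the loss equals $1-y\langle\mathbf w,\mathbf x\rangle$ on $\mathcal W$. Take parameters of the hidden pattern experiment with $8N+KD\le T$, to be specified below. The adversary draws a uniform sign $\theta$. We compare the learner with $\mathbf u=(\theta,\mathbf 0)$.

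*First phase.* In round $t\le8N$, present site $t$ with an independent uniform label. Given $\omega$, the signs $y_t\hat y_t$ are independent and uniform. They determine the labels by induction on $t$, and so they determine the state $\sigma$ at the end of the phase.

Group these rounds into $4N$ consecutive pairs. A pair is *split* if exactly one of its rounds is classified correctly. By Hoeffding's inequality, at least $N$ pairs are split with probability at least $1-e^{-N/2}$. If fewer are split, skip the second phase.

Otherwise select the first $N$ split pairs, and call the rounds of the $i$-th one $s(i,1)<s(i,-1)$. Define $X_i$ so that $s(i,X_i)$ is the correctly classified round. Let $\mathcal G$ consist of $\omega$, the set of split pairs, and the signs $y_t\hat y_t$ outside the selected pairs. Given $\mathcal G$, the string $X$ is uniform and $\sigma$ is a function of $X$.

*Second phase.* Run the hidden pattern experiment with this $X$, this $\theta$, and uniform signs $\tilde y_l$. Define

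$$P_l=\{s(I_l(i),B_l(i)):i\in[k]\}.\tag{6}$$

Present the blocks in $D$ random passes. When round $t$ presents block $l$, its input is the probe $(t,P_l)$ and its label is $\tilde y_l$. In any remaining round $t$, present site $t$ with an independent uniform label.

Each probe is similar to exactly $k$ earlier data and to no later datum. Each site is similar to no earlier datum and to at most $D$ later data. The sequence is thus $(k,D)$-sparse.

*Regret.* Outside the second phase, $r_t=1$ and the label is independent of $(\mathbf w_t,\mathbf x_t,\theta)$. These rounds contribute zero in expectation.

The round $s(I_l(i),B_l(i))$ was classified correctly exactly when $B_l(i)=X_{I_l(i)}$, that is, when $Y_l(i)=1$. A round presenting block $l$ therefore has weight $1+\gamma f(|Y_l|)$. It contributes $v_l\langle\mathbf u-\mathbf w_t,\mathbf x_t\rangle$, where

$$v_l=\tilde y_l\big(1+\gamma f(|Y_l|)\big).$$

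By Lemma 2, $E[v_l\mid\theta]=\theta\Gamma$ with $\Gamma=\gamma\varepsilon_j\Delta$. The comparator's term has mean $\Gamma\sqrt{1-\rho^2}$ in each round. Apply Lemma 4 given $\mathcal G$, with $R=\kappa=1$. When the second phase takes place, its conditional expected contribution is at least

$$\Lambda=\gamma\varepsilon_j\Delta KD\big(\sqrt{1-\rho^2}-\tau\big)-2(1+\gamma)D\sqrt K.\tag{7}$$

If $\Lambda\ge0$, we obtain $E[\mathrm{Regret}(T)]\ge(1-e^{-N/2})\Lambda$. In choosing parameters we may decrease $D$, since this preserves sparsity.

*Part (a).* Replace $D$ by $\min(D,\lfloor c_0T\rfloor)$, where $c_0\le1/(64k)$ is a small constant. This changes the claimed bound by at most a constant factor. Take $j=d-1$, $\delta=1/2$, and

$$N=\Big\lfloor\frac T{16}\Big\rfloor,\qquad K=\Big\lfloor\frac N{2kD}\Big\rfloor,\qquad\Delta=\min\Big\{\frac12,\ \frac{c_1}{\sqrt K}\Big(\frac NM\Big)^{d/2}\Big\}.\tag{8}$$

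For large $T$ these parameters are admissible, and $K\ge T/(128kD)$. Choose $c_1$ so that $\tau\le\frac12\sqrt{1-\rho^2}$ for large $T$.

We have $K\ge1/(128kc_0)$ and $N/M\to\infty$. Thus $\Delta\sqrt K$ exceeds any prescribed constant once $c_0$ is small and $T$ is large. The last term of (7) is then at most half of the first, and

$$\Lambda\ge c\Delta KD\ge c\min\big\{T,\ \sqrt{TD}\,(T/M)^{d/2}\big\}.$$

*Part (b).* The hypothesis and $D\le T$ imply that $x_T:=(M/T)^{j+1}\to0$. Replace $D$ by $\min(D,\lceil T\sqrt{x_T}+\sqrt T\rceil)$. Then $D\to\infty$ and $(T/D)x_T\to0$ still hold, and also $D=o(T)$.

Fix $\delta\in(0,1)$, and take $N=\lfloor\delta T/8\rfloor$, $K=\lfloor(1-\delta)T/D\rfloor$ and $\Delta=1-\delta$. Since $D\to\infty$, we have $2kK\le N$ for large $T$. Moreover, $\tau\to0$, $KD=(1-\delta-o(1))T$ and $D\sqrt K=o(T)$. By (7),

$$\liminf_{T\to\infty}\frac{E[\mathrm{Regret}(T)]}T\ge(1-\delta)^2\gamma\varepsilon_j\sqrt{1-\rho^2}.$$

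The estimates are uniform over learners. Letting $\delta$ tend to zero sufficiently slowly proves the claim. □

Last, we combine the upper and lower bounds.

*Proof of Theorem 1.* On a standard problem, P-OGD with $m=\lfloor M/\log^3T\rfloor$ uses $O(\log^3T+M/\log T)$ bits, which is at most $M$ for large $T$. The problems of Theorem 3 are standard for large $T$.

For (a), the upper bound follows from Theorem 2 with $j=d$ and from $\mathrm{Regret}(T)\le2(1+\gamma)T$. The lower bound is Theorem 3(a) with $\rho=1/2$.

For (b), run P-OGD with degree $j'=\min(j,d)$. If $j=0$, then $\sqrt{V_0}=o(T)$. If $j\ge1$, the hypothesis gives $\beta+j(1-\alpha)<1$, so $\sqrt{V_{j'}}=o(T)$. In both cases the upper limit is at most $\gamma\varepsilon_j$.

If $j\ge d$, then $\varepsilon_j=0$, and $\mathcal R\ge0$ by (a). If $j<d$, then $1-\beta<(j+1)(1-\alpha)$, so Theorem 3(b) applies for every fixed $\rho$. Letting $\rho\to0$ shows that the lower limit is at least $\gamma\varepsilon_j$. □

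## B Another Similarity Setting

We prove Theorem 4. An oblivious adversary does not know which data were classified correctly. We therefore add examples that make misclassification cost more than the learner can gain from it.

*Proof of Theorem 4.* Let $\kappa=1/(8(1+\gamma))$. Apply Lemma 1 with radius $\rho/\kappa\le1/2$, and index the $2T$ sites by $[T]\times\{-1,1\}$. To each site or probe $\mathbf a$, associate a *large* input $\mathbf v=(1/2,\mathbf a)$ and a *small* input $\kappa\mathbf v$.

Small inputs have the nearness relations of Lemma 1 at radius $\rho$. Large inputs of distinct sites are more than $\rho$ apart. A large input and a small input are at least $(1-\kappa)/2>\rho$ apart. The hinge loss of a small input is affine on $\mathcal W$, since $4\kappa\le1$.

Draw a uniform sign $\theta$ and use the comparator $\mathbf u=(3+\theta,\mathbf 0)$. It has zero loss on every large input with label $1$.

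*First phase.* In round $t\le8N$, draw a uniform sign $o_t$, and let $\mathbf v_t$ be the large input of site $(t,o_t)$. Independently choose one of three equally likely types:

$$\text{anchor }(\mathbf v_t,1),\qquad\text{positive }(\kappa\mathbf v_t,1),\qquad\text{negative }(\kappa\mathbf v_t,-1).$$

By Hoeffding's inequality, there are at least $N$ positive rounds with probability at least $1-e^{-N/2}$. If there are fewer, skip the second phase. Otherwise let $t_1,\dots,t_N$ be the first $N$ positive rounds. Put $X_i=o_{t_i}$, and let $s(i,o)$ be the site $(t_i,o)$. Given $\omega$, the types and the other signs, $X$ is uniform and the learner's state after this phase is a function of $X$.

*Second phase.* Take $j=d-1$ and $D=1$, and let

$$r^*=1+\frac\gamma2\big(E_{\mu_+}f(|Y|)+E_{\mu_-}f(|Y|)\big).$$

Run the hidden pattern experiment with $\Pr[\tilde y_l=1]=1/(1+r^*)$, and define $P_l$ by (6). Present the blocks once in random order, using the small input of probe $(t,P_l)$ with label $\tilde y_l$. In any remaining round $t$, present the small input of site $(t,1)$ with an independent uniform label. These remaining rounds contribute zero in expectation.

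The sequence is independent of the learner. A probe with label $1$ is similar to exactly $|Y_l|$ earlier data, all from positive rounds. A probe with label $-1$ is similar to no other datum in the sequence. The sequence is thus $(k,1)$-sparse.

Define the *nominal* weight of a probe as the weight it would have if every positive round were classified correctly. The product of its label and its nominal weight is

$$v_l=\begin{cases}1+\gamma f(|Y_l|)&\text{if }\tilde y_l=1,\\-1&\text{if }\tilde y_l=-1.\end{cases}$$

By Lemma 2 and the choice of label probabilities, $E[v_l\mid\theta]=\theta\Gamma$ with $\Gamma=\gamma\varepsilon_{d-1}\Delta/(1+r^*)$.

*The cost of misclassification.* Let $J$ count the first-phase rounds with $\langle\mathbf w_t,\mathbf v_t\rangle<0$. Every first-phase weight is 1, and the type of round $t$ is independent of $(\mathbf w_t,\mathbf v_t,\theta)$. The positive and negative types cancel in the expected regret against $\mathbf u$. An anchor has nonnegative regret, which is at least 1 when $\langle\mathbf w_t,\mathbf v_t\rangle<0$. The first phase therefore contributes at least $E[J]/3$.

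The expected number of misclassified positive rounds is $E[J]/3$. Each of them affects the weight of at most one probe. An affected probe has true and nominal weights within $\gamma$ of each other, and its losses at $\mathbf w_t$ and $\mathbf u$ differ by at most $8\kappa$. Passing from nominal to true weights thus lowers the expected regret by at most $8\kappa\gamma E[J]/3\le E[J]/3$. Consequently, $E[\mathrm{Regret}(T)]$ is at least the expected nominal contribution of the second phase.

*Conclusion.* In each second-phase round, the comparator's term has mean $E[\theta\Gamma(3+\theta)]\kappa/2=\Gamma\kappa/2$. By Lemma 4 with $R=4$, whenever the second phase takes place its conditional expected nominal contribution is at least

$$\kappa\Gamma K\big(\tfrac12-4\tau\big)-8\kappa(1+\gamma)\sqrt K.$$

Choose the parameters (8) with $D=1$ and $\delta=1/2$, and take $c_1$ small enough that $\tau\le1/16$ for large $T$. Since $\Delta\sqrt K\to\infty$, the last display is at least

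$$c\Delta K\ge c\min\{T,\sqrt T(T/M)^{d/2}\}.$$

The second phase takes place with probability tending to 1. Averaging over the random sequence yields a fixed sequence with the claimed expected regret. □
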